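\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ov}{ov}

\begin{document}

\title{Optimal error bounds for balanced uplift boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An uplift model decides which individuals should be subjected to an
action. It is trained on a treatment group and a control group, and a
boosting algorithm is called balanced if the two groups always carry equal
total weight. So{\l}tys and Jaroszewicz proved a training error bound for
balanced boosting which decreases only when the treatment and control
errors of a new member are on the same side of $1/2$. We show that this
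restriction disappears when the weighted vote is replaced by a median of
three weighted votes. Our bound contains theirs as a special case. For
every $n$ it can be made to decrease for all pairs of errors outside
$2n+1$ lines, while losing at most a fraction $\pi^2/(4n^2)$ of the squared
edge where the earlier bound decreases. For small edges, no balanced
algorithm achieves a better trade-off than our general bound. Two of our
algorithms are balanced, forget the last member and have a nonincreasing
error bound, three properties which were previously available only in
pairs. Finally, for atomless training distributions, we find the exact
optimal error exponent of balanced boosting whenever the pairs of errors
range over a compact connected set.
\end{abstract}

\section{Introduction}\label{sec:intro}

A company planning a campaign would like to contact the customers whose
behavior the contact will change for the better. {\em Uplift modeling}
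tries to find them by comparing a treatment group, which was contacted,
with a control group, which was not. When such a model is boosted, the
record weights may drift towards one of the groups, and the base learner is
then left with nothing to compare.

So{\l}tys and Jaroszewicz~\cite{SJ} therefore asked that an uplift boosting
algorithm be {\em balanced}, in addition to having two familiar properties
of AdaBoost: forgetting the last member and a nonincreasing bound on the
training error. Within their scheme any two of the properties can be
obtained, but not all three. Their main result, Theorem~2 of~\cite{SJ},
optimizes their error bound under the balance condition. An iteration
contributes to the bound only if the new member is better than chance in
both groups, or worse than chance in both.

This is a real restriction. Suppose that at most $5\%$ of each group make a
purchase and that a model selects $30\%$ of each group. With uniform
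weights, its treatment error (defined below) is at most $0.35$ and its
control error is at least $0.65$. Such a model contributes nothing, however
well it chooses the customers.

In this paper we determine what balanced boosting can achieve with members
of this kind. Theorem~\ref{thm:grid} extends the bound of~\cite{SJ} to
errors on opposite sides of $1/2$, and Theorem~\ref{thm:kappa} shows that
the constant in the extension is optimal. Theorems~\ref{thm:alt}
and~\ref{thm:exact} give the exact error exponent, which for errors on
opposite sides is attained by an algorithm with all three properties.

The rest of this section fixes the notation, discusses earlier work and
states the bound which we are going to improve.

\subsection{Notation and assumptions}

Superscripts ${}^T$ and ${}^C$ refer to the treatment and control groups,
and $k$ stands for either of them. A record has features $x$ and an outcome
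$y\in\{0,1\}$. As in~\cite{JJ,SJ} we reverse the class in the control
group: we put $z=2y-1$ for treatment records and $z=1-2y$ for control
records. A model $h$ takes values in $\{-1,1\}$, where $1$ recommends the
action, and it makes a mistake on a record if $h(x)\ne z$. A model sees
only $x$, and not the group of the record.

Averages over the two training sets are written $\E^T$ and $\E^C$. The
training error of the final model $h_f$ is
\[
\epsilon_f=\tfrac12\E^T 1[h_f(x)\ne z]+\tfrac12\E^C 1[h_f(x)\ne z].
\]
Our upper bounds hold without change if the training sets are replaced by
arbitrary probability distributions and the weights by densities.

In iteration $m=1,\dots,M$ a {\em balanced} algorithm chooses a probability
distribution $w_m^k$ on each group, gives each group total weight $1/2$,
and receives a member $h_m$ from the base learner. Let $\epsilon_m^k$ be
the error of $h_m$ under $w_m^k$. It is convenient to work with {\em
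edges}, that is, means of $zh_m(x)$:
\[
\gamma_m^k=1-2\epsilon_m^k,\qquad
\gamma_m(t)=t\gamma_m^T+(1-t)\gamma_m^C\quad(0\le t\le1).
\]
We write $\ell_t$ for the line $\{(a,b):ta+(1-t)b=0\}$. An algorithm {\em
forgets the last member} if the errors of $h_m$ under $w_{m+1}^T$ and
$w_{m+1}^C$ average to $1/2$. As in~\cite{SJ}, we exclude degenerate
members: each member is assumed to be right on some records and wrong on
some records of each group.

\subsection{Related work}

The closest work is~\cite{SJ}, from which we take the problem and the three
properties. Later papers on uplift modeling consider gradient boosted
trees~\cite{UTBoost} and generalization guarantees~\cite{Betlei}. We are
not aware of an improvement of the bound of~\cite{SJ}.

Asiaee and Aryan~\cite{AA} study boosting with constrained weights, group
balance being one example. They train the base learner on a projection of
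the AdaBoost weights and compute its coefficient from the unprojected
weights. We also separate these two roles of the weights. Their bound
requires the edge to exceed a penalty determined by the Kullback--Leibler
divergence of the projection. Ours has no such condition.

Bressan et al.~\cite{Dice,Geometry} characterize the guarantees on false
positives and false negatives which can be boosted. In their setting the
two errors belong to the two classes, and the booster may change the total
weight of a class. Here each group may contain both classes and its weight
is fixed. Alon et al.~\cite{Alon} showed that aggregation rules more
complex than a weighted vote can save iterations for base classes of small
VC dimension. We make no assumption on the base class.

Several of our tools are borrowed. Minimizing a product of two exponential
losses is the idea of bipartite RankBoost~\cite{RankBoost}. An intercept
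which equalizes the two losses appears in~\cite{RS}, and losses with unequal
exponents in~\cite{Rudin,ER}. In those papers the two losses belong to the
two classes, so the intercept can be added to the score. For treatment and
control groups this is not possible, which is why we need a median. Lower
bounds based on independent mistakes, and the use of divisible training
sets, go back to Freund~\cite{Freund95}. The function $S_s$ below and the
tilting argument in Appendix~C come from Chernoff's theory of hypothesis
testing~\cite{Chernoff}.

\subsection{Properties of boosting with a single vote}\label{sec:single}

We will use the basic calculation behind AdaBoost~\cite{FS}. If $h$ has
edge $\eta\in(-1,1)$ under a distribution $D$, and $\alpha=\artanh\eta$,
then
\begin{equation}\label{eq:ada}
\E_D\,e^{-\alpha zh}=\sqrt{1-\eta^2},\qquad \E_D\,zh\,e^{-\alpha zh}=0.
\end{equation}
The first identity gives the error bound and the second gives forgetting.

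In Theorem~2 of~\cite{SJ}, iteration $m$ multiplies the error bound by the
larger of the two numbers $2\sqrt{\epsilon_m^k(1-\epsilon_m^k)}$ if the
errors are on the same side of $1/2$, and by $1$ otherwise. In our notation
the resulting bound is
\begin{equation}\label{eq:old}
\epsilon_f\le\prod_{m=1}^M\sqrt{1-\min_{t\in[0,1]}\gamma_m(t)^2}.
\end{equation}
When the edges have opposite signs, the minimum vanishes. We will show that
the interval $[0,1]$ can be replaced by a finite set.

\section{Uplift boosting with three votes}

This section describes a general algorithm and examines the three
properties for it. One step, the mixing of weights, is left open until
Section~\ref{sec:algs}.

\subsection{A general algorithm}

We keep three linear combinations of the same members: a treatment vote
$F^T$, a control vote $F^C$ and a joint vote $G$. For a parameter
$s\in(0,1)$ define the losses
\begin{gather*}
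U^T=\E^Te^{-zF^T},\qquad U^C=\E^Ce^{-zF^C},\\
L^T=\E^Te^{-szG},\qquad L^C=\E^Ce^{-(1-s)zG},\qquad
W=(L^T)^{1-s}(L^C)^s,
\end{gather*}
and put $\Psi=U^T+U^C+2W$. Let $D^T,D^C,\tilde D^T,\tilde D^C$ be the
probability distributions on the respective groups whose weights are
proportional to the terms averaged in $U^T,U^C,L^T,L^C$. The algorithm is
shown in Figure~\ref{fig:alg}. It calls the base learner once per
iteration, and its remaining work per iteration is linear in the number of
records.

\begin{figure}[t]
\hrule\medskip
\noindent{\bf Input:} the two training sets, a base learner, $M$ and $s$.
\begin{enumerate}
\item Set $F^T=F^C=G=0$.
\item For $m=1,\dots,M$:
 \begin{enumerate}
 \item Choose mixing coefficients $\lambda^T,\lambda^C\in[0,1]$.
 \item Build $h_m$ with the weights
   $w_m^k=(1-\lambda^k)D^k+\lambda^k\tilde D^k$, $k=T,C$.
 \item Compute the edges $\eta^k$ of $h_m$ under $D^k$, and $\tilde\eta^k$
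   under $\tilde D^k$.
 \item $F^k\leftarrow F^k+(\artanh\eta^k)h_m$ for $k=T,C$.
 \item $G\leftarrow G+(\artanh\tilde\eta^T+\artanh\tilde\eta^C)h_m$.
 \end{enumerate}
\item Let $c=\log(L^C/L^T)$. Let $F=F^C$ if $c\ge0$, and $F=F^T$ otherwise.
\end{enumerate}
{\bf Output:} the sign $h_f$ of the score
$H=\med\{G-|c|,\ F,\ G+|c|\}$, with ties broken arbitrarily.
\medskip\hrule
\caption{Uplift boosting with three votes.}\label{fig:alg}
\end{figure}

The final rule has a simple interpretation. The joint vote may serve one
group better than the other, and $c$ measures the difference. When
$|G|>|c|$ the joint vote decides. Otherwise the record probably comes from
the group which is served worse, and that group's own vote decides.

\subsection{Balance and forgetting}\label{sec:forget}

The algorithm is balanced for all mixing coefficients, since $w_m^T$ and
$w_m^C$ are probability distributions. To describe one iteration, let
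\[
S_s(a,b)=\tfrac12\left[(1-a)^{1-s}(1+b)^s+(1+a)^{1-s}(1-b)^s\right].
\]
By H\"older's inequality $S_s(a,b)\le1$, and for $s\in(0,1)$ equality holds
only if $a+b=0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:half}
S_{1/2}(a,b)\le\sqrt{1-\left(\tfrac{a+b}2\right)^2}.
\end{equation}

\begin{lemma}\label{lem:step}
Iteration $m$ multiplies $U^k$ by $\sqrt{1-(\eta^k)^2}$ and $W$ by
$S_s(\tilde\eta^T,\tilde\eta^C)$. After the iteration, $h_m$ has edge zero
under $D^T$ and under $D^C$, and its edges under $\tilde D^T$ and
$\tilde D^C$ sum to zero.
\end{lemma}

The proof is in Appendix~A. It follows that the algorithm forgets the last
member whenever $\lambda^T=\lambda^C$.

\subsection{Training error bound}\label{sec:bound}

The choice of $c$ gives
\begin{equation}\label{eq:c}
\E^Te^{-s(zG-c)}=\E^Ce^{-(1-s)(zG+c)}=W.
\end{equation}
Since $zH=\med\{zG-|c|,\,zF,\,zG+|c|\}$, we have both $zH\ge zG-|c|$ and
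$zH\ge\min\{zF,\,zG+|c|\}$. A mistake implies $zH\le0$.

Assume that $c\ge0$. A mistake on a treatment record implies $zG-c\le0$, so
by~(\ref{eq:c}) the treatment error is at most $W$. A mistake on a control
record implies $zF^C\le0$ or $zG+c\le0$, so the control error is at most
$U^C+W$. For $c<0$ the groups exchange roles. In both cases
\begin{equation}\label{eq:bound}
\epsilon_f\le W+\tfrac12\max\{U^T,U^C\}\le\tfrac12\Psi.
\end{equation}
By Lemma~\ref{lem:step} these bounds never increase. Initially $\Psi=4$.

For $s=1/2$, a randomized final decision has expected error at most
$\Psi/4$. Indeed, fix $x$ and put
\[
\phi^T(z)=\tfrac12\bigl(e^{-zF^T}+e^{-(zG-c)/2}\bigr),\qquad
\phi^C(z)=\tfrac12\bigl(e^{-zF^C}+e^{-(zG+c)/2}\bigr).
\]
Each of the four sums $\phi^k(1)+\phi^{k'}(-1)$ contains two terms of the
form $e^u/2$ and $e^{-u}/2$. Hence $\phi=\min\{\phi^T,\phi^C\}$ satisfies
$\phi(1)+\phi(-1)\ge1$. If we return $-1$ with probability
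$\min\{1,\phi(1)\}$, a record with label $z$ is misclassified with
probability at most $\phi(z)$. Averaging and using~(\ref{eq:c}) gives
$\Psi/4$.

\section{Balanced boosting algorithms}\label{sec:algs}

We now give two ways of choosing the mixing coefficients. The first needs
no knowledge of the base learner. The second will turn out to have the
optimal exponent when the edges have opposite signs.

\subsection{Grid boosting}

Call a closed set $\Lambda\subseteq[0,1]$ a {\em grid} if it contains $0$,
$1/2$ and $1$. Let $v(\tau)=|\tau-\frac12|\min\{\tau,1-\tau\}$ and
\begin{equation}\label{eq:kappa}
\kappa(\Lambda)=\left(1+\sup_{\tau\in(0,1),\ \tau\ne1/2}
\frac{\dist(\tau,\Lambda)^2}{v(\tau)}\right)^{-1}.
\end{equation}
We have $1/2\le\kappa(\Lambda)\le1$, and $\kappa(\Lambda)=1$ only for
$\Lambda=[0,1]$.

Grid boosting uses $s=1/2$. In iteration $m$ it computes the share
$\tau=(U^T+W)/\Psi$ of the treatment group in the current loss and rounds
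it to a nearest point $t=t_m$ of $\Lambda$. If $t\in\{0,1\}$ it sets
$\lambda^T=\lambda^C=0$. Otherwise the coefficients are given by
\begin{equation}\label{eq:mix}
t\lambda^T=(1-t)\lambda^C
=\frac W\Psi\cdot\frac{\min\{t,1-t\}}{\min\{\tau,1-\tau\}}.
\end{equation}

\begin{theorem}\label{thm:grid}
For every grid $\Lambda$ and every base learner, grid boosting is balanced
and satisfies
\[
\epsilon_f\le2\prod_{m=1}^M\sqrt{1-\kappa(\Lambda)\gamma_m(t_m)^2}
\le2\prod_{m=1}^M\sqrt{1-\kappa(\Lambda)\min_{t\in\Lambda}\gamma_m(t)^2}.
\]
With the randomized decision of Section~\ref{sec:bound}, the leading factor
$2$ can be omitted. The grid $\Lambda_n$ formed by the $2n+1$ points
\[
\tfrac12\sin^2\tfrac{j\pi}{2n},\qquad 1-\tfrac12\sin^2\tfrac{j\pi}{2n}
\qquad(j=0,\dots,n)
\]
has $\kappa(\Lambda_n)\ge\bigl(1+\sin^2\frac\pi{2n}\bigr)^{-1}
\ge1-\frac{\pi^2}{4n^2}$. For $\Lambda_1=\{0,\frac12,1\}$ we have
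$\kappa(\Lambda_1)=\frac12$, and the algorithm also forgets the last
member.
\end{theorem}

The proof is in Appendix~A. Let us look at three choices of the grid.

For $\Lambda=[0,1]$ we recover~(\ref{eq:old}). For $\Lambda=\Lambda_n$ the
bound decreases unless the pair of edges lies on one of $2n+1$ fixed lines.
If the edges have the same sign, the minimum over $t$ is attained at $0$ or
$1$, so the only change from~(\ref{eq:old}) is the constant $\kappa$. With
$33$ lines this constant already exceeds $0.99$.

For $\Lambda=\Lambda_1$ the algorithm has all three properties. This does
not contradict~\cite{SJ}, where the ensemble is a single vote. If the
treatment error, the control error and their average always differ from
$1/2$ by at least $\theta$, in either direction, then
$\epsilon_f\le2e^{-\theta^2M}$.

\subsection{Alternating boosting}

The second algorithm works on the largest loss. It sets
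$\lambda^T=\lambda^C=1$ if $W\ge\max\{U^T,U^C\}$, and
$\lambda^T=\lambda^C=0$ otherwise. By Sections~\ref{sec:forget}
and~\ref{sec:bound} it has all three properties for every $s\in(0,1)$.

\begin{theorem}\label{thm:alt}
Let $I,J>0$. Suppose that in every iteration
$\sqrt{1-(\gamma_m^k)^2}\le e^{-I}$ for both groups, and
$S_s(\gamma_m^T,\gamma_m^C)\le e^{-J}$. Then alternating boosting satisfies
\[
\epsilon_f\le\frac32\exp\left(-(M-2)\frac{IJ}{I+J}\right).
\]
\end{theorem}

The proof is in Appendix~A. The form of the exponent comes from sharing the
iterations between two tasks. The group votes progress at rate $I$, the
joint vote progresses at rate $J$, and both tasks must be completed.

\section{Optimality of the bounds}\label{sec:lower}

In this section we compare our algorithms with all balanced algorithms.
Such an algorithm may know the data and $M$, may choose the weights within
each group in any way, and may return any function of
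$(h_1(x),\dots,h_M(x))$. It may also be randomized.

\subsection{A hard dataset}\label{sec:hard}

The dataset has four blocks with disjoint sets of feature vectors. The
treatment group is a single block $B_1$, with $z=1$. The control group is
divided equally into $B_2,B_3,B_4$, with $z=-1,1,-1$ respectively. For the
moment let the features in each block have an atomless distribution.

Having seen the weights, the base learner selects a {\em response}
$(a,b,e)\in(-1,1)^3$. It returns a member for which $zh$ has mean $a$ on
$B_1$, mean $b$ on $B_2$, and mean $e$ on $B_3$ and $B_4$. We require this
on every cell into which the earlier members divide a block, both under the
training distribution and under the current weights. Such a member exists
by Lyapunov's theorem~\cite{Lyapunov}, according to which the range of a
finite atomless vector measure is convex. If $\nu$ is the weight of $B_2$
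under $w_m^C$, the edges are
\begin{equation}\label{eq:edges}
\gamma_m^T=a,\qquad\gamma_m^C=\nu b+(1-\nu)e.
\end{equation}

At the end, the law $Q_j$ of $(h_1,\dots,h_M)$ on $B_j$ is a product
measure. Its $m$-th coordinate has mean $a_m,-b_m,e_m,-e_m$ for $j=1,2,3,4$
respectively. Define the overlap
$\ov(P,Q)=\sum_\sigma\min\{P(\sigma),Q(\sigma)\}$. The errors of any final
rule on two blocks with opposite labels sum to at least their overlap, so
\begin{equation}\label{eq:overlap}
\epsilon_f\ge\tfrac16\max\{\ov(Q_1,Q_2),\ \ov(Q_3,Q_4)\}.
\end{equation}

The same dataset shows why a single vote cannot prove
Theorem~\ref{thm:grid}. Fix edges $\gamma^T>0>\gamma^C$, always respond
with $(\gamma^T,\gamma^C,\gamma^C)$, and let $V=\sum_m\alpha_mh_m$ with
coefficients not all zero. Since $\E^kzV=\gamma^k\sum_m\alpha_m$, in one of
the groups $\E^kzV\le0$. In that group $X=zV-\E^kzV$ is a sum of
independent terms, and expanding the fourth power gives
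$\E X^4\le4(\E X^2)^2/(1-(\gamma^k)^2)$. The inequalities
\[
(\E X^2)^3/\E X^4\le(\E|X|)^2\le4\,\E X^2\,P(X<0)
\]
show that the sign of $V$ has error at least $(1-(\gamma^k)^2)/16$ in this
group, however large $M$ is.

\subsection{The constant $\kappa$ is optimal}

Consider an arbitrary bound in which each iteration contributes a factor
$\rho$ depending on its two edges.

\begin{theorem}\label{thm:kappa}
Let $\Lambda$ be a grid and let $\rho:[-1,1]^2\to[0,1]$ be continuous.
Assume that $\rho<1$ on $(0,1]^2$, and that $\rho<1$ at some point of
$\ell_t$ for each $t\in[0,1]\setminus\Lambda$. Suppose that a balanced
algorithm guarantees
\[
\epsilon_f\le A_M\prod_{m=1}^M\rho(\gamma_m^T,\gamma_m^C)
\]
for all finite datasets and all base learners, where $A_M=e^{o(M)}$ depends
only on $M$. Then
\[
\limsup_{g\downarrow0}\ \frac2{g^2}\Bigl(1-\max_{[g,1]^2}\rho\Bigr)
\le\kappa(\Lambda).
\]
\end{theorem}

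The proof is in Appendix~B. For the last bound of Theorem~\ref{thm:grid} we
have $\max_{[g,1]^2}\rho=\sqrt{1-\kappa(\Lambda)g^2}$, which gives equality
for every grid.

In particular, some loss with respect to~(\ref{eq:old}) is unavoidable. A
continuous factor which is below $1$ at one pair of edges with opposite
signs is below $1$ somewhere on $\ell_t$ for a whole open interval of
values of $t$. Theorem~\ref{thm:kappa} then applies with
$\kappa(\Lambda)<1$, so this factor cannot also agree with~(\ref{eq:old})
on all pairs of positive edges.

\subsection{The exact error exponent}

Theorem~\ref{thm:kappa} concerns small edges. We now give an exact result
for edges of any size. Let $K\subset(-1,1)^2$ be nonempty and compact. A
{\em $K$-learner} is a base learner whose pair of edges
$(\gamma^T,\gamma^C)$ always belongs to $K$. On a finite dataset this
cannot hold for weights concentrated on one record, so here we allow
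arbitrary training distributions, including atomless ones.

Let $\epsilon_M(K)$ be the infimum, over balanced algorithms with $M$
iterations, of the worst training error over all training distributions and
$K$-learners. Put
\begin{align*}
I&=\min_{(a,b)\in K}\ -\tfrac12\log\bigl(1-\min\{a^2,b^2\}\bigr),\\
J&=\max_{s\in[0,1]}\ \min_{(a,b)\in K}\ -\log S_s(a,b).
\end{align*}

\begin{theorem}\label{thm:exact}
If $K$ meets one of the lines $\ell_0,\ell_{1/2},\ell_1$, then
$\epsilon_M(K)\ge1/6$ for every $M$. Otherwise $\epsilon_M(K)$ tends to
zero exponentially, and if $K$ is also connected, then
\[
\lim_{M\to\infty}-\frac1M\log\epsilon_M(K)=
\begin{cases}
I&\text{if the edges in $K$ have the same sign,}\\[1mm]
\dfrac{IJ}{I+J}&\text{if they have opposite signs.}
\end{cases}
\]
In the second case the exponent is attained by alternating boosting.
\end{theorem}

The proof is in Appendix~C. Thus~(\ref{eq:old}) has the right exponent in
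the first case, while in the second it gives zero instead of $IJ/(I+J)$.
For example, let the errors be $\epsilon^T=0.2$ and $\epsilon^C=0.6$ in
every iteration. The factor per iteration is $1$ in~(\ref{eq:old}), about
$0.990$ for grid boosting with $\Lambda_1$, and about $0.989$ at the
optimum.

\section{Conclusions}

We have shown that balanced uplift boosting can use members which are
better than chance in one group and worse than chance in the other. Only
three situations are real obstacles: the treatment error, the control error
or their average may equal $1/2$. Table~\ref{tab:prop} compares the
algorithms.

\begin{table}[ht]
\caption{Properties of balanced uplift boosting algorithms.}\label{tab:prop}
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
 & nonincreasing & forgets the & pairs of edges\\
Algorithm & bound & last member & with factor $1$\\\hline
balanced uplift boosting~\cite{SJ} & Yes & No & two quadrants\\
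balanced forgetting boosting~\cite{SJ} & No & Yes & ---\\
grid boosting, $\Lambda_n$, $n\ge2$ & Yes & No & $2n+1$ lines\\
grid boosting, $\Lambda_1$ & Yes & Yes & three lines\\
alternating boosting & Yes & Yes & within three lines\\\hline
\end{tabular}
\end{center}
\end{table}

Like the theorem which they extend, our results concern the training error.
We have not evaluated the algorithms on test data. We also leave open the
exact exponent for disconnected sets $K$.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The statements about $U^k$ and $D^k$ are~(\ref{eq:ada}). Let $p$ and $q$ be
the errors of $h_m$ under $\tilde D^T$ and $\tilde D^C$. The coefficient
$\alpha$ of $h_m$ in $G$ satisfies $e^{2\alpha}=(1-p)(1-q)/(pq)$. After the
update, the odds of a mistake under the two distributions are
\[
\frac p{1-p}\,e^{2s\alpha}\qquad\text{and}\qquad
\frac q{1-q}\,e^{2(1-s)\alpha}.
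\]
Their product is $1$, so the new errors sum to $1$ and the new edges sum to
$0$.

Write
$S=S_s(\tilde\eta^T,\tilde\eta^C)=p^{1-s}(1-q)^s+(1-p)^{1-s}q^s$. The
losses $L^T$ and $L^C$ are multiplied by
\begin{align*}
Z^T&=e^{-s\alpha}\bigl(1-p+pe^{2s\alpha}\bigr)
 =e^{-s\alpha}\left(\frac{1-p}q\right)^{s}S,\\
Z^C&=e^{-(1-s)\alpha}\bigl(1-q+qe^{2(1-s)\alpha}\bigr)
 =e^{-(1-s)\alpha}\left(\frac{1-q}p\right)^{1-s}S.
\end{align*}
Hence $W$ is multiplied by $(Z^T)^{1-s}(Z^C)^s=S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Consider one iteration. Exchanging the groups and reflecting $\Lambda$ if
necessary, assume that $\tau\le1/2$. Then $t\le1/2$, because
$1/2\in\Lambda$. Let $\lambda=W/(U^T+W)$. For $t>0$,
Equation~(\ref{eq:mix}) says that $\lambda^T=\lambda$ and
$\lambda^C=\lambda t/(1-t)$, so both coefficients lie in $[0,1]$. Put
\[
\tilde\eta=\frac{\tilde\eta^T+\tilde\eta^C}2,\qquad
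\bar\eta=\frac{1-\lambda}2\,\eta^T+\frac{1-\lambda}2\,\eta^C
+\lambda\tilde\eta.
\]
Since $\gamma_m^k=(1-\lambda^k)\eta^k+\lambda^k\tilde\eta^k$, we get
\begin{equation}\label{eq:identity}
\gamma_m(t)=2t\,\bar\eta+(1-2t)\,\eta^C.
\end{equation}
This also holds for $t=0$, when $\lambda^C=0$.

The shares of the three losses in $\Psi$ are
\[
\frac{U^T}\Psi=\tau(1-\lambda),\qquad
\frac{U^C}\Psi=\tau(1-\lambda)+(1-2\tau),\qquad
\frac{2W}\Psi=2\tau\lambda.
\]
By convexity of the square,
\[
\Gamma:=\frac{U^T(\eta^T)^2+U^C(\eta^C)^2+2W\tilde\eta^2}\Psi
\ge2\tau\,\bar\eta^2+(1-2\tau)(\eta^C)^2.
\]
For $\tau<1/2$ we have the identity
\begin{equation}\label{eq:chi}
\frac{(2t)^2}{2\tau}+\frac{(1-2t)^2}{1-2\tau}=1+\frac{(t-\tau)^2}{v(\tau)}.
\end{equation}
Its right side is at most $1/\kappa(\Lambda)$, so the Cauchy--Schwarz
inequality applied to~(\ref{eq:identity}) gives
$\kappa(\Lambda)\gamma_m(t)^2\le\Gamma$. For $\tau=1/2$ we have $t=1/2$ and
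$\gamma_m(t)^2=\bar\eta^2\le\Gamma$, so the same conclusion holds.

By Lemma~\ref{lem:step}, Inequality~(\ref{eq:half}) and concavity of the
square root, the iteration multiplies $\Psi$ by at most $\sqrt{1-\Gamma}$.
The error bounds now follow from Section~\ref{sec:bound}. For $\Lambda_1$
we always have $\lambda^T=\lambda^C$, which gives forgetting.

It remains to estimate $\kappa(\Lambda_n)$. By symmetry let $\tau<1/2$.
Then $u=2\tau$ lies between two numbers $u_\pm=\sin^2\varphi_\pm$
corresponding to consecutive grid points, with
$\varphi_+-\varphi_-=\delta=\pi/(2n)$. The ratio in~(\ref{eq:kappa}) is the
smaller of the two functions
\[
\frac{(u-u_\pm)^2}{u(1-u)}=\frac{u_\pm^2}u+\frac{(1-u_\pm)^2}{1-u}-1.
\]
They are convex and nonnegative, and tend to zero at $u_\pm$ respectively.
So on $(u_-,u_+)$ one increases and the other decreases, and their minimum
is largest at the midpoint, where they agree. With
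$\sigma=\varphi_++\varphi_-$, the value there is
\[
\frac{\sin^2\sigma\,\sin^2\delta}{1-\cos^2\sigma\,\cos^2\delta}
\le\sin^2\delta.
\]
For $n=1$ we have $\sigma=\delta=\pi/2$, and the value is exactly $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Let $n_0$ and $n_1$ be the numbers of iterations with mixing coefficients
$0$ and $1$. The quantity $V=\max\{U^T,U^C,W\}$ starts at $1$, and none of
the three losses ever increases. By Lemma~\ref{lem:step}, an iteration of
the first kind multiplies both $U^T$ and $U^C$ by at most $e^{-I}$. Just
before the last such iteration, $V=\max\{U^T,U^C\}\le e^{-(n_0-1)I}$. In the
same way $V=W\le e^{-(n_1-1)J}$ just before the last iteration of the
second kind. Both bounds hold for the final $V$, trivially so if the
corresponding count is zero. Therefore
\[
-\log V\ge\frac J{I+J}(n_0-1)I+\frac I{I+J}(n_1-1)J=(M-2)\frac{IJ}{I+J},
\]
and $\epsilon_f\le\frac32V$ by~(\ref{eq:bound}).
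\end{proof}

\section*{Appendix B.}

We prove Theorem~\ref{thm:kappa} after two lemmas. The first is a standard
change of measure estimate. The second transfers the construction of
Section~\ref{sec:hard} to finite datasets.

\begin{lemma}\label{lem:overlap}
Let $P,Q,Z$ be product measures on $\{-1,1\}^M$ with all coordinate means
in $[-1+\delta,1-\delta]$. Then
\[
\ov(P,Q)\ge\exp\Bigl(-\max\{\KL(Z\|P),\KL(Z\|Q)\}
-2\sqrt M\log\tfrac2\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Let $X=\log(Z/P)$ and $Y=\log(Z/Q)$, and take expectations under $Z$. By
Jensen's inequality,
$\ov(P,Q)=\E e^{-\max\{X,Y\}}\ge e^{-\E\max\{X,Y\}}$. Moreover,
\[
\E\max\{X,Y\}\le\max\{\E X,\E Y\}+\E|X-\E X|+\E|Y-\E Y|.
\]
Each of $X,Y$ is a sum of $M$ independent terms of absolute value at most
$\log(2/\delta)$, so its standard deviation is at most
$\sqrt M\log(2/\delta)$.
\end{proof}

\begin{lemma}\label{lem:finite}
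Fix $M$, $\delta\in(0,1)$ and $\zeta\in(0,1/4)$, and let each block consist
of $N$ records with distinct features. In a given iteration call a record
{\em heavy} if its weight under $w_m^k$ exceeds $\zeta^3$. If $N$ is large
enough, then for any adaptively chosen responses in
$[-1+\delta,1-\delta]^3$ the base learner can return nondegenerate members
such that:
\begin{enumerate}
\item each edge is within $\zeta$ of the weighted average in which heavy
records count as $1$, and all other records count as the parameter $a$, $b$
or $e$ of their block;
\item Inequality~(\ref{eq:overlap}) holds with $1/12$ in place of $1/6$,
where $Q_j$ are the product measures determined by the responses.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the values $zh_m(x)$ independently with the prescribed means, and then
set them to $1$ on heavy records. The variance of each edge is at most
$\zeta^3$. By Chebyshev's inequality the first statement fails with
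probability at most $2\zeta<1/2$.

There are at most $4\cdot2^M$ cells. In each, the number of values $1$
drawn differs from its expectation by more than $N^{2/3}$ with probability
at most $N^{-1/3}$. For large $N$ some outcome avoids all these events, and
the base learner returns it.

A group has at most $\zeta^{-3}$ heavy records in each iteration. By
induction, the frequency of every pattern of $(h_1,\dots,h_M)$ in $B_j$
differs from its probability under $Q_j$ by at most
$M(N^{2/3}+\zeta^{-3})/N$. All these probabilities are at least
$(\delta/2)^M$. For large $N$ each frequency is therefore at least half of
the corresponding probability. This gives the second statement, as well as
nondegeneracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Let $R=1-\rho$ and $R_*(g)=\min_{[g,1]^2}R$. The function $R_*$ is
continuous and positive on $(0,1]$. Suppose that for some
$\kappa'>\kappa(\Lambda)$ there are arbitrarily small $g>0$ with
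\begin{equation}\label{eq:contra}
R_*(g)>\kappa'g^2/2.
\end{equation}
By~(\ref{eq:kappa}), after exchanging the groups if necessary, we can find
$\tau\in(0,1/2)$ and $r\ge0$ such that
\[
\kappa_1:=\bigl(1+r^2/v(\tau)\bigr)^{-1}<\kappa',
\]
where either $r=0$ or $r<\dist(\tau,\Lambda)$.

We use the dataset of Lemma~\ref{lem:finite}. In each iteration let
$t=\nu/(1+\nu)\in[0,1/2]$, so that $\ell_t$ consists of the points
$(a,-\nu a)$. For a response $(a,b,e)$ write $e'=(a+b)/2$. The base learner
distinguishes two cases.

\begin{enumerate}
\item $|t-\tau|<r$. (This case is absent if $r=0$; we then put
$\delta=1/4$ and $R_0=1$.) The response will be $(a,-a,0)$, so that
$e=e'=0$. We show that $a$ can be chosen to make
$R(\gamma_m^T,\gamma_m^C)\ge R_0$, for a constant $R_0>0$ depending only on
$\rho$, $\tau$ and $r$.

The interval $[\tau-r,\tau+r]$ is compact and disjoint from $\Lambda$. By
the assumption on $\rho$ and uniform continuity, there are
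$\delta\in(0,1/4]$ and $R_1>0$ with the following property. For each $t$ in
this interval there is an $a$ with $|a|\le1-\delta$ such that $R\ge R_1$ at
all points within $3\delta$ of $(a,-\nu a)$ in each coordinate. Put
$d=(\tau-r)\delta/4>0$ and require $\zeta\le d$.

If heavy records have total weight at most $\delta$ in each group, use this
$a$. The edges are within $2\delta+\zeta\le3\delta$ of $(a,-\nu a)$.

If heavy control records have total weight above $\delta$, use
$a=\delta/2$. Both edges are at least $\delta/2-\zeta\ge d$.

Otherwise heavy treatment records have total weight above $\delta$, and we
use $a=-\delta/2$. Then $\gamma_m^T\ge\delta/2-\zeta\ge d$ and
$\gamma_m^C\ge\nu\delta/2-\zeta\ge d$, because $\nu\ge t>\tau-r$.

Thus $R_0=\min\{R_1,R_*(d)\}$ has the required property.

\item $|t-\tau|\ge r$. Let $\chi=(t-\tau)^2/v(\tau)$ and respond with
\[
a=g,\qquad e'=\frac g{1+\chi}\cdot\frac t\tau,\qquad b=2e'-g,\qquad
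e=\frac g{1+\chi}\cdot\frac{1-2t}{1-2\tau}.
\]
By~(\ref{eq:chi}) we have $2te'+(1-2t)e=g$ and
\begin{equation}\label{eq:cost}
2\tau(e')^2+(1-2\tau)e^2=\frac{g^2}{1+\chi}\le\kappa_1g^2.
\end{equation}
Since $\nu=t/(1-t)$, the first identity gives $\nu b+(1-\nu)e=g$. Heavy
records can only increase the edges, so both edges are at least $g-\zeta$.
Also $|a|,|b|,|e|\le Lg$, where $L=1/v(\tau)$.
\end{enumerate}

Now fix $g$ satisfying~(\ref{eq:contra}) and so small that
\[
\kappa'g^2/2\le R_0,\qquad Lg\le\tfrac12,\qquad
\kappa_2:=\frac{\kappa_1}{1-L^2g^2}<\kappa'.
\]
Then fix $\zeta<g$ so small that $R_*(g-\zeta)\ge\kappa'g^2/2$ and the
earlier requirements on $\zeta$ hold. For each $M$ take $N$ from
Lemma~\ref{lem:finite}. Every iteration has
$\rho\le e^{-R}\le e^{-\kappa'g^2/2}$, so the assumed guarantee yields
\begin{equation}\label{eq:claimed}
\epsilon_f\le\exp\bigl(-\kappa'g^2M/2+o(M)\bigr).
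\end{equation}

On the other hand, the left side of~(\ref{eq:cost}) is at most
$\kappa_1g^2$ in both cases. Hence one of the sums $\sum_m(e'_m)^2$ and
$\sum_me_m^2$ is at most $\kappa_1g^2M$. Apply Lemma~\ref{lem:overlap} to
$Q_1,Q_2$ if it is the first sum, and to $Q_3,Q_4$ if it is the second. Let
each coordinate mean of $Z$ be the midpoint of the two means, which is at
distance $|e'_m|$ or $|e_m|$, respectively, from both. The divergence
between two signs with means $p,q\in[-Lg,Lg]$ is
\[
\int_p^q\frac{u-p}{1-u^2}\,du\le\frac{(p-q)^2}{2(1-L^2g^2)},
\]
and iterations of the first case contribute no divergence. We obtain
$\epsilon_f\ge\frac1{12}\exp(-\kappa_2g^2M/2-O(\sqrt M))$, which
contradicts~(\ref{eq:claimed}) for large $M$.
\end{proof}

\section*{Appendix C.}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Exchanging the groups, or negating all members, changes neither
$\epsilon_M(K)$ nor $I$ and $J$. We use these symmetries freely. All lower
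bounds are proved on the atomless dataset of Section~\ref{sec:hard}.

Suppose first that $K$ contains a pair with $\gamma^C=0$ or
$\gamma^T+\gamma^C=0$. The constant response
$(\gamma^T,\gamma^C,\gamma^C)$ gives $Q_3=Q_4$ or $Q_1=Q_2$, so
$\epsilon_f\ge1/6$ by~(\ref{eq:overlap}). The case $\gamma^T=0$ is
symmetric. If the compact set $K$ avoids the three lines, exponential
decrease follows from Theorem~\ref{thm:grid} with $\Lambda_1$. From now on
$K$ is also connected, and so lies in one of the six open sectors between
the lines.

\medskip\noindent{\em Edges of the same sign.}
Theorem~\ref{thm:grid} with $\Lambda=[0,1]$ gives
$\epsilon_M(K)\le2e^{-MI}$. For the converse take a pair attaining $I$, say
with $|\gamma^C|\le|\gamma^T|$, and always respond with
$(\gamma^T,\gamma^C,\gamma^C)$. The divergence of a fair sign from a sign
with mean $\pm e$ is $-\frac12\log(1-e^2)$. Lemma~\ref{lem:overlap} with
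uniform $Z$ therefore gives $\ov(Q_3,Q_4)\ge e^{-MI-O(\sqrt M)}$.

\medskip\noindent{\em Edges of opposite signs.}
Write $J_s=-\log S_s$. The function $s\mapsto\min_KJ_s$ is continuous,
vanishes at $0$ and $1$, and is positive in between. So $J>0$ is attained
at an interior point, and Theorem~\ref{thm:alt} gives the upper bound on
$\epsilon_M(K)$.

For the lower bound assume that $\gamma^T>-\gamma^C>0$ on $K$. The ratio
$-\gamma^C/\gamma^T$ maps $K$ onto an interval $[r_-,r_+]\subset(0,1)$.

We first prepare a sequence of pairs. The integral $\int J_s\,d\mu$ is
continuous, concave in $s\in[0,1]$, and linear in $\mu$, which ranges over
the weakly compact convex set of probability measures on $K$. By the
minimax theorem~\cite{Sion}, the maximum over $s$ and the minimum over
$\mu$ can be exchanged, so some $\mu$ satisfies
$\max_s\int J_s\,d\mu=J$. Fix a maximizing $s$. It is interior, hence
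$\int J_s'\,d\mu=0$, where the prime denotes the derivative in $s$.

For a pair in $K$ let $P$ and $Q$ be the laws of signs with means
$\gamma^T$ and $-\gamma^C$, and let $Z=P^{1-s}Q^s/S_s$. The mean of $Z$
lies between these two means. Since $J_s'=-\E_Z\log(Q/P)$,
\begin{equation}\label{eq:tilt}
\KL(Z\|P)=J_s-sJ_s',\qquad\KL(Z\|Q)=J_s+(1-s)J_s'.
\end{equation}
Both are continuous functions on $K$ with integral $J$. By the strong law
of large numbers there is a sequence of pairs in $K$ along which the first
$n$ values of each function sum to $nJ+o(n)$. Fix such a sequence.

The base learner now responds according to the weight $\nu$ of $B_2$.
\begin{enumerate}
\item $\nu\in[r_-,r_+]$. Take a pair in $K$ with
$\gamma^C=-\nu\gamma^T$ and respond with $(\gamma^T,-\gamma^T,0)$.
\item $\nu<r_-$. Take a pair attaining $I$ and respond with
$(\gamma^T,-\gamma^T,e)$, where $e=(\gamma^C+\nu\gamma^T)/(1-\nu)$. We have
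$e<0$ because $\nu<r_-$, and $e\ge\gamma^C$ because
$\gamma^T+\gamma^C>0$.
\item $\nu>r_+$. Take the next unused pair of the fixed sequence and
respond with $(\gamma^T,\gamma^C/\nu,0)$. The mean of $h_m$ on $B_2$ is
$-\gamma^C/\nu\in[-\gamma^C,\gamma^T]$.
\end{enumerate}
By~(\ref{eq:edges}), in each case the edges equal the selected pair, so
this is a $K$-learner. All parameters are bounded away from $\pm1$. Let
$n_2$ and $n_3$ be the numbers of iterations in cases 2 and 3.

The measures $Q_3$ and $Q_4$ differ only in the coordinates of case 2.
Lemma~\ref{lem:overlap} with uniform reference measure gives
\[
\ov(Q_3,Q_4)\ge e^{-n_2I-O(\sqrt M)}.
\]

The measures $Q_1$ and $Q_2$ differ only in the coordinates of case 3. In
all other coordinates let the reference measure agree with them. In a
coordinate of case 3, let its mean be the larger of $-\gamma^C/\nu$ and the
mean of $Z$. The divergence between two signs decreases when either mean
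moves towards the other, so the two divergences in this coordinate are at
most those in~(\ref{eq:tilt}). Lemma~\ref{lem:overlap} gives
\[
\ov(Q_1,Q_2)\ge e^{-n_3J-o(M)},
\]
where the term $o(M)$ depends only on $K$ and the fixed sequence.

Finally, $n_2+n_3\le M$ implies $\min\{n_2I,\,n_3J\}\le MIJ/(I+J)$, and the
result follows from~(\ref{eq:overlap}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran.
\newblock Boosting simple learners.
\newblock arXiv:2001.11704, 2020.

\bibitem{AA}
A.~Asiaee and K.~Aryan.
\newblock Projected boosting with fairness constraints: Quantifying the
cost of fair training distributions.
\newblock arXiv:2602.05713, 2026.

\bibitem{Betlei}
A.~Betlei, E.~Diemert, and M.-R. Amini.
\newblock Uplift modeling with generalization guarantees.
\newblock In {\em Proc. ACM SIGKDD}, pages 55--65, 2021.

\bibitem{Dice}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran,
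and M.~Thiessen.
\newblock Of dice and games: A theory of generalized boosting.
\newblock In {\em Proc. COLT}, 2025. arXiv:2412.08012.

\bibitem{Geometry}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran,
and M.~Thiessen.
\newblock Generalized adaptive boosting and the geometry of mistakes.
\newblock arXiv:2611.12696, 2026.

\bibitem{Chernoff}
H.~Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{ER}
\c{S}.~Ertekin and C.~Rudin.
\newblock On equivalence relationships between classification and ranking
algorithms.
\newblock {\em Journal of Machine Learning Research}, 12:2905--2929, 2011.

\bibitem{Freund95}
Y.~Freund.
\newblock Boosting a weak learning algorithm by majority.
\newblock {\em Information and Computation}, 121(2):256--285, 1995.

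\bibitem{RankBoost}
Y.~Freund, R.~Iyer, R.E. Schapire, and Y.~Singer.
\newblock An efficient boosting algorithm for combining preferences.
\newblock {\em Journal of Machine Learning Research}, 4:933--969, 2003.

\bibitem{FS}
Y.~Freund and R.E. Schapire.
\newblock A decision-theoretic generalization of on-line learning and an
application to boosting.
\newblock {\em Journal of Computer and System Sciences}, 55(1):119--139,
1997.

\bibitem{UTBoost}
J.~Gao et al.
\newblock UTBoost: Gradient boosted decision trees for uplift modeling.
\newblock arXiv:2312.02573, 2023.

\bibitem{JJ}
M.~Ja\'skowski and S.~Jaroszewicz.
\newblock Uplift modeling for clinical trial data.
\newblock In {\em ICML Workshop on Machine Learning for Clinical Data
Analysis}, 2012.

\bibitem{Lyapunov}
A.A. Lyapunov.
\newblock Sur les fonctions-vecteurs compl\`etement additives.
\newblock {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 4:465--478, 1940.

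\bibitem{Rudin}
C.~Rudin.
\newblock The P-Norm Push: A simple convex ranking algorithm that
concentrates at the top of the list.
\newblock {\em Journal of Machine Learning Research}, 10:2233--2271, 2009.

\bibitem{RS}
C.~Rudin and R.E. Schapire.
\newblock Margin-based ranking and an equivalence between AdaBoost and
RankBoost.
\newblock {\em Journal of Machine Learning Research}, 10:2193--2232, 2009.

\bibitem{Sion}
M.~Sion.
\newblock On general minimax theorems.
\newblock {\em Pacific Journal of Mathematics}, 8(1):171--176, 1958.

\bibitem{SJ}
M.~So{\l}tys and S.~Jaroszewicz.
\newblock Boosting algorithms for uplift modeling.
\newblock arXiv:1807.07909, 2018.

\end{thebibliography}

\end{document}
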